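\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}_1(\Omega)}
\newcommand{\cF}{\mathcal{F}(\Omega)}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\Bet}{\mathrm{Beta}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\|#2)}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Two-Sided Bound on the Cumulant Generating Function of Dirichlet Processes}
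\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the cumulant generating function (CGF) of a Dirichlet process $\DP(\alpha\nu_0)$ from both sides in terms of the divergence
$G_\alpha(\nu\|\nu_0)=\int\log\Gamma(\alpha\,d\nu_0/d\nu)\,d\nu-\log\Gamma(\alpha)$.
For all $\alpha>0$ and all $\nu_0$, the CGF is at most the convex conjugate of $G_\alpha$ and at least the convex conjugate of $\frac{e}{e-1}G_\alpha$. The factors $1$ and $\frac{e}{e-1}$ are optimal. It follows that the penalty $\alpha\KL{\nu_0}{\nu}$ in the bound of Perrault et al.\ can be raised to $\alpha\KL{\nu_0}{\nu}+c(\alpha)\KL{\nu}{\nu_0}$, where $c(\alpha)=\alpha(\log\alpha-\psi(\alpha))\in(\frac12,1)$ is the best constant for each $\alpha$. We also find the smallest $f$-divergence whose conjugate is a lower bound on the CGF. For sums of independent Dirichlet processes, these results give smaller confidence regions and determine the Chernoff exponent within the factor $\frac{e}{e-1}$.
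\end{abstract}

\section{Introduction}\label{sec:intro}

Ferguson's Dirichlet process (DP) \cite{ferguson} is the basic example of a random probability measure and the most common prior in Bayesian nonparametrics. Applications often involve sums of linear functionals of independent DPs, and the deviations of such sums are governed by the cumulant generating function (CGF). We use the following notation. The space $\Omega$ is Polish, $\cM$ is the set of Borel probability measures on it, and $\cF$ is the set of bounded Borel functions $f\colon\Omega\to\R$. We abbreviate $\int f\,d\nu$ to $\nu(f)$. The Kullback--Leibler (KL) divergence $\KL{\mu}{\nu}$ equals $\mu(\log\frac{d\mu}{d\nu})$ if $\mu\ll\nu$ and $\infty$ otherwise, and $\kl(p,u)$ is its value for two Bernoulli laws with means $p$ and $u$. Finally, $\psi=\Gamma'/\Gamma$ and $(s)_n=s(s+1)\cdots(s+n-1)$.

Fix $\alpha>0$ and $\nu_0\in\cM$. We write $X\sim\DP(\alpha\nu_0)$ when the masses that $X$ gives to the cells $A_i$ of any finite Borel partition form a Dirichlet vector with parameters $\alpha\nu_0(A_i)$. Two other descriptions will be needed. The first is the P\'olya urn \cite{blackwell}: if $\xi_1,\xi_2,\dots$ are i.i.d.\ with law $X$ given $X$, then
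\begin{equation}\label{eq:urn}
\P(\xi_{j+1}\in\cdot\mid\xi_1,\dots,\xi_j)=\frac{\alpha\nu_0+\delta_{\xi_1}+\dots+\delta_{\xi_j}}{\alpha+j}.
\end{equation}
The second is stick-breaking \cite{sethuraman}: one can take $X=\sum_kW_k\delta_{\omega_k}$ with $W_k=B_k\prod_{\ell<k}(1-B_\ell)$, where the variables $B_k\sim\Bet(1,\alpha)$ and $\omega_k\sim\nu_0$ are all independent. The object of this paper is
\[
\Lambda(f)\triangleq\log\E_{X\sim\DP(\alpha\nu_0)}\big[e^{X(f)}\big],\qquad f\in\cF.
\]

As $\alpha\to\infty$, the DP obeys a large deviation principle whose rate function is the reversed divergence $\KL{\nu_0}{\cdot}$ \cite{lynch,ganesh}. Perrault, Belomestny, M\'enard, Moulines, Naumov, Tiapkin and Valko \cite[Theorem~3.3]{source} used superadditivity to turn this limit into an inequality. For $\Omega$ compact, $f$ continuous and every $\alpha>0$, they proved
\begin{equation}\label{eq:old}
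\Lambda(f)\le\sup_{\nu\in\cM}\big(\nu(f)-\alpha\KL{\nu_0}{\nu}\big).
\end{equation}
As far as we know, this is the best KL-type bound on the CGF of a general DP to date.

Finer results are available for related questions. The tail probability of a single Beta variable or Dirichlet mean satisfies Gaussian-type bounds \cite{belomestny} and KL bounds with a perturbed base measure \cite{henzi,perrault1,perrault2}. These are not bounds on the CGF, and they do not combine additively over independent processes. For the Beta and Dirichlet laws there are sub-Gaussian \cite{marchal} and, for the Beta law, Bernstein-type \cite{skorski} estimates, which are accurate near the mean but miss the large deviation rate. For the Dirichlet law with all parameters equal to $\frac12$, Wu, Zhang and Zhang \cite{wu} show that the conjugate of the CGF is the reversed KL term plus a Lipschitz remainder.

The bound \eqref{eq:old} has no matching lower bound: for every $\alpha$, the exponent it provides can be too small by an arbitrarily large factor (Remark~\ref{rk:beta}). Our aim is an explicit penalty that is correct within a universal factor, for all $\alpha$, $\nu_0$ and $f$. We show that
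\begin{equation}\label{eq:G}
G_\alpha(\nu\|\nu_0)\triangleq\int\log\Gamma\Big(\alpha\frac{d\nu_0}{d\nu}\Big)\,d\nu-\log\Gamma(\alpha)
\end{equation}
is such a penalty, with the convention that it is infinite unless $\nu$ and $\nu_0$ are equivalent. Inequality \eqref{eq:old} stays true with $G_\alpha$ in place of $\alpha\KL{\nu_0}{\cdot}$, and it is reversed with $\frac{e}{e-1}G_\alpha$. The new penalty exceeds the old one by at least $\frac12\KL{\nu}{\nu_0}$. The proofs use neither superadditivity nor the large deviation principle.

Section~\ref{sec:div} introduces the divergences involved. Section~\ref{sec:main} derives the main result (Theorem~\ref{th:main}) from three lemmas and draws its consequences for independent DPs. The lemmas are proved in Section~\ref{sec:proofs}, and the constants are shown to be optimal in Section~\ref{sec:opt}. Section~\ref{sec:cts} treats the sums of Beta variables that arise in Combinatorial Thompson Sampling.

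\section{Divergences and their conjugates}\label{sec:div}

All our penalties are $f$-divergences of the following kind.

\begin{definition}[Generator]
A generator is a $C^1$ function $k\colon(0,\infty)\to[0,\infty)$ such that $k(1)=k'(1)=0$ and $k'$ is an increasing bijection onto $\R$. Its conjugate is $k^*(y)\triangleq\sup_{r>0}(ry-k(r))$. Its divergence is $D_k(\nu\|\nu_0)\triangleq\nu_0\big(k(\frac{d\nu}{d\nu_0})\big)$ if $\nu$ is equivalent to $\nu_0$, and $\infty$ otherwise.
\end{definition}

The conjugate of such a divergence is a one-dimensional minimum. This is standard (see \cite{bental}), and we include the short proof.

\begin{lemma}[Variational formula]\label{lem:dual}
For a generator $k$ and $f\in\cF$,
\[
\sup_{\nu\in\cM}\big(\nu(f)-D_k(\nu\|\nu_0)\big)=\min_{z\in\R}\big(z+\nu_0(k^*(f-z))\big).
\]
The minimum is attained at a point $z$ such that $\nu_0((k^*)'(f-z))=1$.
\end{lemma}
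\begin{proof}
If $\nu$ has density $r>0$, then for every $z$,
\[
\nu(f)-D_k(\nu\|\nu_0)=z+\nu_0\big(r(f-z)-k(r)\big)\le z+\nu_0(k^*(f-z)).
\]
Equality holds when $r=(k^*)'(f-z)=(k')^{-1}(f-z)$. By the intermediate value theorem, this $r$ is a probability density for some $z\in[\inf f,\sup f]$.
\end{proof}

The divergence \eqref{eq:G} is $G_\alpha=D_{g_\alpha}$, where
\begin{equation}\label{eq:g}
g_\alpha(r)\triangleq r\log\frac{\Gamma(\alpha/r)}{\Gamma(\alpha)}+\alpha\psi(\alpha)(r-1),\qquad g_\alpha'(r)=\int_{\alpha/r}^{\alpha}t\psi'(t)\,dt.
\end{equation}
This is a generator because $\psi'(t)=\sum_{j\ge0}(t+j)^{-2}\ge\max(t^{-1},t^{-2})$. To compare it with the KL divergences, put
\[
S(t)\triangleq\log\Gamma(t)-t\log t+t,\qquad c(t)\triangleq-tS'(t)=t(\log t-\psi(t)).
\]
The function $c$ decreases on $(0,\infty)$ from $1$ to $\frac12$ (see \cite{alzer}). Indeed, Binet's formula gives $c(t)=\int_0^\infty\kappa(x/t)e^{-x}dx$, where $\kappa(x)=(1-e^{-x})^{-1}-x^{-1}$ increases from $\frac12$ to $1$.

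\begin{lemma}\label{lem:KL}
For all $\nu\in\cM$, we have $G_\alpha(\nu\|\nu_0)\ge\alpha\KL{\nu_0}{\nu}+c(\alpha)\KL{\nu}{\nu_0}$.
\end{lemma}
\begin{proof}
Substituting $\log\Gamma(t)=S(t)+t\log t-t$ in \eqref{eq:g} gives
\begin{equation}\label{eq:split}
g_\alpha(r)=\alpha(r-1-\log r)+r\big(S(\alpha/r)-S(\alpha)\big)-c(\alpha)(r-1).
\end{equation}
Since $c$ decreases, $S(\alpha/r)-S(\alpha)=\int_{\alpha/r}^\alpha c(t)\,dt/t\ge c(\alpha)\log r$, both for $r\ge1$ and for $r<1$. Hence $g_\alpha(r)\ge\alpha(r-1-\log r)+c(\alpha)(r\log r-r+1)$. Take $r=d\nu/d\nu_0$ and integrate against $\nu_0$.
\end{proof}

The lower bound goes through a second divergence. With $B\sim\Bet(1,\alpha)$, let
\begin{equation}\label{eq:phi}
\phi_\alpha(\lambda)\triangleq\E\Big[\frac{e^{\lambda B}-1}{B}\Big]=\sum_{j\ge1}\frac{\lambda^j}{j\,(\alpha+1)_{j-1}}.
\end{equation}
The derivative $\phi_\alpha'(\lambda)=\E[e^{\lambda B}]$ is an increasing bijection from $\R$ onto $(0,\infty)$, with $\phi_\alpha(0)=0$ and $\phi'_\alpha(0)=1$. So $h_\alpha(r)\triangleq\sup_\lambda(\lambda r-\phi_\alpha(\lambda))$ is a generator, with $h_\alpha'=(\phi_\alpha')^{-1}$ and $h_\alpha^*=\phi_\alpha$. We set $H_\alpha\triangleq D_{h_\alpha}$.

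The quantity $\nu_0(\phi_\alpha(f))$ is the CGF one would obtain if the atoms $(W_k,\omega_k)$ of the DP were replaced by a Poisson process with the same intensity $\alpha x^{-1}(1-x)^{\alpha-1}dx\,\nu_0(d\omega)$. That random measure is Hjort's beta process \cite{hjort}.

\section{A two-sided bound on the CGF}\label{sec:main}

The main result rests on three lemmas, whose proofs are given in Section~\ref{sec:proofs}. The first bounds all the moments of a Dirichlet mean.

\begin{lemma}[Moment inequality]\label{lem:urn}
Let $\Omega$ be finite and let $\nu_0$ have full support. For $n\ge1$, put
\[
G_{\alpha,n}(\nu)\triangleq\sum_{j=0}^{n-1}\mathrm{KL}\Big(\nu\,\Big\|\,\frac{\alpha\nu_0+j\nu}{\alpha+j}\Big).
\]
Then, for every $w\colon\Omega\to(0,\infty)$,
\[
\log\E[X(w)^n]\le\sup_{\nu\in\cM}\big(n\,\nu(\log w)-G_{\alpha,n}(\nu)\big).
\]
\end{lemma}

The second compares the DP with the beta process. The direction of the comparison depends on how $f$ is centered.

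\begin{lemma}[Poisson comparison]\label{lem:poisson}
Let $f\in\cF$.
\begin{enumerate}
\item[(i)] If $\nu_0(\phi_\alpha'(f))=1$, then $\Lambda(f)\ge\nu_0(\phi_\alpha(f))$.
\item[(ii)] If $\nu_0(f)=0$, then $\Lambda(f)\le\nu_0(\phi_\alpha(f))$.
\end{enumerate}
\end{lemma}

The third links the two generators.

\begin{lemma}[Comparison of generators]\label{lem:gen}
For all $\alpha,r>0$, we have $h_\alpha(r)\le\frac{e}{e-1}\,g_\alpha(r)$.
\end{lemma}

\begin{theorem}[Two-sided bound on the CGF]\label{th:main}
Let $\alpha>0$, $\nu_0\in\cM$ and $f\in\cF$. With all suprema taken over $\nu\in\cM$,
\begin{equation}\label{eq:main}
\sup_\nu\Big(\nu(f)-\frac{e}{e-1}\,G_\alpha(\nu\|\nu_0)\Big)\le\Lambda(f)\le\sup_\nu\big(\nu(f)-G_\alpha(\nu\|\nu_0)\big).
\end{equation}
In particular,
\begin{equation}\label{eq:twoKL}
\Lambda(f)\le\sup_\nu\big(\nu(f)-\alpha\KL{\nu_0}{\nu}-c(\alpha)\KL{\nu}{\nu_0}\big).
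\end{equation}
The lower bound holds in the stronger form
\begin{equation}\label{eq:lower}
\Lambda(f)\ge\sup_\nu\big(\nu(f)-H_\alpha(\nu\|\nu_0)\big)=\min_{z\in\R}\big(z+\nu_0(\phi_\alpha(f-z))\big).
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:dual} with $k=h_\alpha$ gives the equality in \eqref{eq:lower} and a minimizer $z$ with $\nu_0(\phi_\alpha'(f-z))=1$. Since $\Lambda(f)=z+\Lambda(f-z)$, the inequality in \eqref{eq:lower} is Lemma~\ref{lem:poisson}(i). Lemma~\ref{lem:gen} then gives the lower bound in \eqref{eq:main}. By Lemma~\ref{lem:KL}, the upper bound in \eqref{eq:main} implies \eqref{eq:twoKL}. It remains to prove that upper bound.

Both of its sides are $1$-Lipschitz in $f$ for the uniform norm. We may therefore assume that $f$ is constant on the cells $A_i$ of a finite partition, and discard the $\nu_0$-null cells. The measure $\sum_iq_i\nu_0(\cdot\mid A_i)$ has the same divergence from $\nu_0$ as the vector $(q_i)$ has from $(\nu_0(A_i))$. So it is enough to treat a finite $\Omega$ on which $\nu_0$ has full support.

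Jensen's inequality gives $e^{X(f)}\le X(e^{f/n})^n$. The function $G_{\alpha,n}$ is continuous on the simplex $\cM$, so Lemma~\ref{lem:urn} with $w=e^{f/n}$ provides $\mu_n\in\cM$ such that $\Lambda(f)\le\mu_n(f)-G_{\alpha,n}(\mu_n)$. Let $\nu$ be a limit point of $(\mu_n)$. As $G_{\alpha,n}\ge G_{\alpha,N}$ for $n\ge N$,
\begin{equation}\label{eq:N}
\Lambda(f)\le\nu(f)-G_{\alpha,N}(\nu)\qquad\text{for every }N\ge1.
\end{equation}
Write $p_i=\nu_0(\{i\})$, $q_i=\nu(\{i\})$, and $s_i=\alpha p_i/q_i$ when $q_i>0$. By Gauss's formula $(s)_N\sim N!\,N^{s-1}/\Gamma(s)$,
\[
G_{\alpha,N}(\nu)=\sum_{i:\,q_i>0}q_i\log\frac{(\alpha)_N}{(s_i)_N}
=\alpha\log N\sum_{i:\,q_i=0}p_i+\sum_{i:\,q_i>0}q_i\log\frac{\Gamma(s_i)}{\Gamma(\alpha)}+o(1).
\]
Thus $G_{\alpha,N}(\nu)\to G_\alpha(\nu\|\nu_0)$, whether or not $\nu$ has full support. Letting $N\to\infty$ in \eqref{eq:N} completes the proof.
\end{proof}

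\begin{remark}[Beta distribution]\label{rk:beta}
Let $Y\sim\Bet(a,b)$, $\alpha=a+b$ and $p=a/\alpha$. Let $I_{a,b}(u)\triangleq\sup_{\lambda\in\R}(\lambda u-\log\E[e^{\lambda Y}])$ be the Cram\'er transform of $Y$. On $\Omega=\{0,1\}$, the divergence $G_\alpha$ becomes
\[
\gamma_{a,b}(u)\triangleq u\log\Gamma\Big(\frac au\Big)+(1-u)\log\Gamma\Big(\frac b{1-u}\Big)-\log\Gamma(a+b),\qquad 0<u<1.
\]
Taking conjugates in \eqref{eq:main} and using Lemma~\ref{lem:KL}, we get
\begin{equation}\label{eq:beta}
\alpha\,\kl(p,u)+c(\alpha)\,\kl(u,p)\le\gamma_{a,b}(u)\le I_{a,b}(u)\le\frac{e}{e-1}\,\gamma_{a,b}(u).
\end{equation}
The bound \eqref{eq:old} gives only $I_{a,b}(u)\ge\alpha\,\kl(p,u)$. When $p\to0$ with $\alpha$ and $u$ fixed, this exponent stays bounded, whereas $\gamma_{a,b}(u)\sim u\log(1/p)$.
\end{remark}

\begin{remark}[Small $\alpha$]
As $\alpha\to0$, the first weight $W_1$ tends to $1$ in probability, so $\Lambda(f)\to\log\nu_0(e^f)$. By the Donsker--Varadhan formula, the right side of \eqref{eq:twoKL} is at most $c(\alpha)\log\nu_0(e^{f/c(\alpha)})$, which has the same limit. Our upper bounds are therefore exact in this regime, where the right side of \eqref{eq:old} tends to $\sup f$.
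\end{remark}

\begin{remark}[Small $f$]\label{rk:small}
The variance of $X(f)$ is $\mathrm{Var}_{\nu_0}(f)/(\alpha+1)$, while the curvature $g_\alpha''(1)=\alpha^2\psi'(\alpha)$ lies strictly between $\alpha+\frac12$ and $\alpha+1$. So $G_\alpha$ does not reproduce the exact variance. Lemma~\ref{lem:poisson} does: with $\Phi_f(z)\triangleq z+\nu_0(\phi_\alpha(f-z))$, it gives
\[
\min_z\Phi_f(z)\le\Lambda(f)\le\Phi_f(\nu_0(f)).
\]
Replace $f$ by $tf$ and let $t\to0$. Then $\Phi_{tf}'(\nu_0(tf))=O(t^2)$, and $\Phi_{tf}''$ stays bounded away from zero on a fixed neighborhood of $0$. Hence the two sides differ by $O(t^4)$, and both match the first three cumulants of $X(f)$.
\end{remark}

\begin{remark}[Unbounded $f$]
By Lemma~\ref{lem:dual}, the upper bound in \eqref{eq:main} says that $\Lambda(f)\le z+\nu_0(g_\alpha^*(f-z))$ for all $z$. In this form it extends to all $f\in L^1(\nu_0)$. Truncate $f$ at $\pm n$ and use Fatou's lemma on the left. On the right, $g_\alpha^*$ is increasing and $g_\alpha^*(y)\ge y$, so monotone convergence applies on $\{f\ge0\}$ and dominated convergence on $\{f<0\}$. Since $g_\alpha'(r)\ge\log r$ for $r\ge1$, the bound is finite whenever $\nu_0(e^f)<\infty$. By contrast, the right side of \eqref{eq:old} is infinite as soon as $f$ is unbounded above.
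\end{remark}

CGFs add over independent processes. This yields the following sharpening of \cite[Corollary~3.7]{source}, together with a converse.

\begin{corollary}[Independent DPs]\label{cor:sum}
For $j=1,\dots,m$, let $X_j\sim\DP(\alpha_j\nu_j)$ be independent and let $f_j\in\cF$. Put $Z=\sum_jX_j(f_j)$ and $u_{\max}=\sum_j\operatorname{ess\,sup}_{\nu_j}f_j$. For $u\in\R$, define
\[
I(u)\triangleq\sup_{\lambda\ge0}\big(\lambda u-\log\E[e^{\lambda Z}]\big),\qquad
J(u)\triangleq\inf\Big\{\sum_jG_{\alpha_j}(\mu_j\|\nu_j):\ \sum_j\mu_j(f_j)\ge u\Big\},
\]
where $(\mu_j)$ ranges over $\cM^m$. Then, for $u<u_{\max}$,
\[
\P(Z\ge u)\le e^{-J(u)}\qquad\text{and}\qquad J(u)\le I(u)\le\frac{e}{e-1}\,J(u).
\]
Moreover, $\P(Z>u_\delta)\le\delta$ for every $\delta\in(0,1)$, where
\[
u_\delta\triangleq\sup\Big\{\sum_j\mu_j(f_j):\ \sum_jG_{\alpha_j}(\mu_j\|\nu_j)\le\log(1/\delta)\Big\}.
\]
\end{corollary}

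\begin{proof}
The function $J$ is convex and nondecreasing. It is finite on $(-\infty,u_{\max})$, as one sees by taking $\mu_j=\eps\nu_j+(1-\eps)\nu_j(\cdot\mid f_j>\operatorname{ess\,sup}f_j-\eps)$ with $\eps$ small. So it has a subgradient $\lambda\ge0$ at $u$. For any $(\mu_j)$, writing $v=\sum_j\mu_j(f_j)$, we have
\[
\lambda v-\sum_jG_{\alpha_j}(\mu_j\|\nu_j)\le\lambda v-J(v)\le\lambda u-J(u).
\]
The upper bound in \eqref{eq:main}, applied to each $\lambda f_j$, gives $\log\E[e^{\lambda Z}]\le\lambda u-J(u)$. Hence $I(u)\ge J(u)$, and the tail bound follows from Chernoff's inequality.

Conversely, if $\sum_j\mu_j(f_j)\ge u$ and $\lambda\ge0$, the lower bound in \eqref{eq:main} gives $\log\E[e^{\lambda Z}]\ge\lambda u-\frac{e}{e-1}\sum_jG_{\alpha_j}(\mu_j\|\nu_j)$. Hence $I(u)\le\frac{e}{e-1}J(u)$.

The last claim is trivial if $u_\delta\ge u_{\max}$, because $Z\le u_{\max}$ almost surely. Otherwise, $J(u)\ge\log(1/\delta)$ for all $u\in(u_\delta,u_{\max})$, and we let $u$ decrease to $u_\delta$ in the tail bound.
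\end{proof}

\section{Urn, thinning and comparison of generators}\label{sec:proofs}

The first proof combines the chain rule with convexity, as Csisz\'ar \cite{csiszar} does for independent samples. The argument carries over to the urn because the predictive law \eqref{eq:urn} is affine in the past.

\begin{proof}[Proof of Lemma~\ref{lem:urn}]
Let $P$ be the law of $(\xi_1,\dots,\xi_n)$, and let $T\triangleq\E[X(w)^n]=\E_P[\prod_jw(\xi_j)]$. Define $Q$ by $dQ/dP=\prod_jw(\xi_j)/T$. Then $Q$ is exchangeable, so its $n$ marginals are all equal to some $\nu$, and
\[
\log T=n\,\nu(\log w)-\KL{Q}{P}.
\]
Let $P_j$ and $Q_j$ be the conditional laws of $\xi_{j+1}$ given $\xi_1,\dots,\xi_j$ under $P$ and $Q$. We have $\E_Q[Q_j]=\nu$, and \eqref{eq:urn} gives $\E_Q[P_j]=(\alpha\nu_0+j\nu)/(\alpha+j)$. By the chain rule and the joint convexity of KL,
\[
\KL{Q}{P}=\sum_{j=0}^{n-1}\E_Q\big[\KL{Q_j}{P_j}\big]\ge\sum_{j=0}^{n-1}\mathrm{KL}\big(\E_Q[Q_j]\,\big\|\,\E_Q[P_j]\big)=G_{\alpha,n}(\nu).\qedhere
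\]
\end{proof}

For the second lemma, we keep each atom of $X$ with probability $\eps$ and differentiate in $\eps$. We need a classical consequence of the invariance of $(W_k)$ under size-biased permutation.

\begin{fact}[Size-biased deletion \cite{ppy,pitman}]\label{fact:sb}
Given $(W_k)$, pick an index $K$ with probability $W_K$. Let $B\sim\Bet(1,\alpha)$ be independent of $(W_k)$. Then $\big(W_K,\{W_\ell\}_{\ell\ne K}\big)$ has the same law as $\big(B,\{(1-B)W_\ell\}_{\ell\ge1}\big)$, where both families are listed in decreasing order.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
Let $M(x)\triangleq\nu_0(e^{xf})$. For $\eps\in[0,1]$, let $(\eta_k)$ be i.i.d.\ Bernoulli variables with mean $\eps$, independent of everything else, and put
\[
F_\eps(t)\triangleq\E\Big[\exp\Big(t\sum_kW_k\eta_kf(\omega_k)\Big)\Big]=\E\Big[\prod_k\big(1+\eps(M(tW_k)-1)\big)\Big].
\]
Each $F_\eps$ is the moment generating function of a bounded variable, so it is positive, smooth and convex. Also $F_0(1)=1$ and $F_1(1)=e^{\Lambda(f)}$.

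There is a constant $C$ such that $|M(x)-1|\le Cx$ on $[0,1]$, and hence $\sum_k|M(W_k)-1|\le C$. At $t=1$, the product can therefore be differentiated in $\eps$ factor by factor, and its derivative is bounded by $Ce^C$. Using Fact~\ref{fact:sb}, we obtain
\[
\partial_\eps F_\eps(1)=\E\Big[\sum_kW_k\,\frac{M(W_k)-1}{W_k}\prod_{\ell\ne k}\big(1+\eps(M(W_\ell)-1)\big)\Big]
=\E\Big[\frac{M(B)-1}{B}\,F_\eps(1-B)\Big].
\]
By \eqref{eq:phi}, $\E[(M(B)-1)/B]=\nu_0(\phi_\alpha(f))$. It follows that
\begin{equation}\label{eq:interp}
\partial_\eps\log F_\eps(1)=\nu_0(\phi_\alpha(f))+\E\big[(M(B)-1)\Delta_\eps(B)\big],\qquad
\Delta_\eps(x)\triangleq\frac{F_\eps(1-x)-F_\eps(1)}{x\,F_\eps(1)}.
\end{equation}
The function $\Delta_\eps$ is bounded on $(0,1]$, and it is nondecreasing because $F_\eps$ is convex.

In case (i), we have $\E[M(B)-1]=0$, so $M(x_0)=1$ for some $x_0\in(0,1)$. Since $M$ is convex and $M(0)=1$, we have $M\le1$ on $[0,x_0]$ and $M\ge1$ on $[x_0,1]$. Thus
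\[
\E\big[(M(B)-1)\Delta_\eps(B)\big]=\E\big[(M(B)-1)(\Delta_\eps(B)-\Delta_\eps(x_0))\big]\ge0.
\]
In case (ii), Jensen's inequality gives $M\ge1$. Moreover $F_\eps'(0)=0$, so $F_\eps$ is nondecreasing on $[0,1]$ and $\Delta_\eps\le0$. The same expectation is then nonpositive. In both cases, the claim follows by integrating \eqref{eq:interp} over $\eps\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Both generators vanish at $1$, and their derivatives have the sign of $r-1$. So it suffices to prove $|g_\alpha'(r)|\ge(1-1/e)|h_\alpha'(r)|$. We take $\lambda=h_\alpha'(r)\in\R$ as the variable and consider the functions
\[
r=\E[e^{\lambda B}],\qquad s\triangleq\frac\alpha r,\qquad\beta\triangleq\frac{d\log r}{d\lambda}=\frac{\E[Be^{\lambda B}]}{\E[e^{\lambda B}]}\in(0,1).
\]
Note that $s(0)=\alpha$ and $s'=-s\beta$. Integration by parts gives $\alpha\int_0^1\lambda e^{\lambda x}(1-x)^\alpha dx=\alpha r-\alpha$. After division by $r$, this reads
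\begin{equation}\label{eq:ode}
\lambda(1-\beta)=\alpha-s.
\end{equation}
The trapezoidal rule gives $\psi'(x)\ge\frac1x+\frac1{2x^2}$. Applying this at $x=t+1$ and using $\psi'(t)=t^{-2}+\psi'(t+1)$, we find
\begin{equation}\label{eq:trigamma}
t\psi'(t)\ge1+\frac1t-\rho(t),\qquad\rho(t)\triangleq\frac{t+2}{2(t+1)^2}.
\end{equation}

\emph{Case $\lambda<0$.} Here $s>\alpha$. The function $\log r$ is convex in $\lambda$ and vanishes at $0$, so $\log r\le\lambda\beta$. With \eqref{eq:ode}, this gives
\[
|\lambda|=s-\alpha-\lambda\beta\le s-\alpha+\log\frac s\alpha=\int_\alpha^s\Big(1+\frac1t\Big)dt.
\]
With $\tau=t+1$, we have $\rho(t)/(1+1/t)=(\tau^2-1)/(2\tau^3)\le3^{-3/2}<1/e$. So \eqref{eq:g} and \eqref{eq:trigamma} yield $|g_\alpha'(r)|\ge(1-1/e)|\lambda|$.

\emph{Case $\lambda>0$.} Here $s<\alpha$. Define
\[
R(\lambda)\triangleq\lambda+(\alpha-s)\log\frac{\alpha-s}{\lambda}=\lambda\big(1+(1-\beta)\log(1-\beta)\big),
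\]
where the equality comes from \eqref{eq:ode}. The second expression shows that $R(0+)=0$ and $R(\lambda)\ge(1-1/e)\lambda$. It is thus enough to prove $R(\lambda)\le g_\alpha'(r)$.

For $t\ge0$, let $y(t)$ be the positive root of $(1+\alpha)y^2+ty=1$. By Proposition~\ref{prop:var} below, $\beta\ge y(s)$, and so $\log(1-\beta)\le-y(s)$. Differentiating the first expression for $R$, we get
\[
R'(\lambda)=\beta+s\beta\big(1+\log(1-\beta)\big)\le-s'\Big(1+\frac1s-y(s)\Big).
\]
We integrate from $0$ to $\lambda$, and then apply Proposition~\ref{prop:cross} and \eqref{eq:trigamma}:
\[
R(\lambda)\le\int_s^\alpha\Big(1+\frac1t-y(t)\Big)dt\le\int_s^\alpha\Big(1+\frac1t-\rho(t)\Big)dt\le\int_s^\alpha t\psi'(t)\,dt=g_\alpha'(r).\qedhere
\]
\end{proof}

The two remaining propositions keep the notation of this proof. The first uses the crossing argument of Karlin and Novikoff \cite{karlin}.

\begin{proposition}\label{prop:var}
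For $\lambda>0$, we have $(1+\alpha)\beta^2+s\beta\ge1$.
\end{proposition}
\begin{proof}
Let $\pi$ be the probability density on $(0,1)$ proportional to $e^{\lambda x}(1-x)^{\alpha-1}$. Its mean is $\beta$ and its variance is $\beta'$. In particular $\beta\ge\beta(0)=1/(1+\alpha)$, so $\tilde\alpha\triangleq1/\beta-1$ lies in $(0,\alpha]$. The density $\tilde\pi$ of $\Bet(1,\tilde\alpha)$ has mean $\beta$ and variance $\beta^2(1-\beta)/(1+\beta)$.

Up to a constant, $\log(\pi/\tilde\pi)$ equals $\lambda x+(\alpha-\tilde\alpha)\log(1-x)$, which is concave. Hence $\{\pi\ge\tilde\pi\}$ is an interval, say with endpoints $x_1\le x_2$, and
\[
\int_0^1(x-x_1)(x-x_2)\big(\pi(x)-\tilde\pi(x)\big)dx\le0.
\]
The two densities have the same mass and the same mean, so this says that $\beta'\le\beta^2(1-\beta)/(1+\beta)$. Differentiating \eqref{eq:ode}, and then using \eqref{eq:ode} itself, we obtain
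\[
1-\beta-s\beta=\lambda\beta'\le\frac{(\alpha-s)\beta^2}{1+\beta}.
\]
Multiplying by $1+\beta$ and simplifying gives the claim.
\end{proof}

\begin{proposition}\label{prop:cross}
For $0\le s\le\alpha$, we have $\int_s^\alpha y(t)\,dt\ge\int_s^\alpha\rho(t)\,dt$.
\end{proposition}
\begin{proof}
We have $y(0)=(1+\alpha)^{-1/2}$ and $y(\alpha)=(1+\alpha)^{-1}$. The substitution $t=1/y-(1+\alpha)y$ gives
\[
\int_0^\alpha y(t)\,dt=\int_{y(\alpha)}^{y(0)}\Big(\frac1y+(1+\alpha)y\Big)dy=\frac12\log(1+\alpha)+\frac{\alpha}{2(1+\alpha)}=\int_0^\alpha\rho(t)\,dt.
\]
By the definition of $y$, the difference $y(t)-\rho(t)$ has the sign of
\[
\frac{1-t\rho(t)}{\rho(t)^2}-(1+\alpha)=2(\tau^2+1)\Big(\frac{\tau}{\tau+1}\Big)^2-(1+\alpha),\qquad\tau=t+1,
\]
which increases with $t$. So $y-\rho$ is first negative and then positive on $[0,\alpha]$, with total integral zero. Its integral over $[s,\alpha]$ is therefore nonnegative.
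\end{proof}

\section{Optimality of the constants}\label{sec:opt}

The constants in Theorem~\ref{th:main} are already optimal for Beta distributions.

\begin{proposition}\label{prop:opt}
Let $\Omega=\{0,1\}$, and require the inequalities below to hold for all $\nu_0$ and $f$.
\begin{enumerate}
\item[(i)] Fix $\alpha>0$. If a generator $k$ satisfies $\Lambda(f)\ge\sup_\nu(\nu(f)-D_k(\nu\|\nu_0))$, then $k\ge h_\alpha$.
\item[(ii)] In \eqref{eq:main}, the factor $\frac e{e-1}$ cannot be replaced by a smaller constant independent of $\alpha$.
\item[(iii)] For all $a,b>0$, we have $I_{a,b}(u)-\gamma_{a,b}(u)\to0$ as $u\to1$. For each fixed $\alpha>0$, the upper bound in \eqref{eq:main} fails if $G_\alpha$ is multiplied by a constant larger than $1$, and \eqref{eq:twoKL} fails if either of the coefficients $\alpha$ and $c(\alpha)$ is increased.
\end{enumerate}
\end{proposition}

\begin{proof}
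Let $\nu_0$ be Bernoulli with mean $p\in(0,1)$ and let $f(\omega)=\lambda\omega$. Then $X(f)=\lambda Y$ with $Y\sim\Bet(a,b)$, where $a=\alpha p$ and $b=\alpha(1-p)$.

(i) For $j\ge1$, the ratio $\E[Y^j]/p=(\alpha p+1)_{j-1}/(\alpha+1)_{j-1}$ is at most $1$, and it tends to $(j-1)!/(\alpha+1)_{j-1}$ as $p\to0$. By \eqref{eq:phi}, $\Lambda(f)=p\,\phi_\alpha(\lambda)+o(p)$. Fix $r>0$ and let $\nu$ be Bernoulli with mean $pr$. Since $k(1)=k'(1)=0$,
\[
\nu(f)-D_k(\nu\|\nu_0)=p\big(\lambda r-k(r)\big)+o(p).
\]
Hence $k(r)\ge\lambda r-\phi_\alpha(\lambda)$ for every $\lambda$, that is, $k(r)\ge h_\alpha(r)$.

(ii) By (i), an admissible constant is at least $h_\alpha(r)/g_\alpha(r)$ for all $\alpha$ and all $r\ne1$. Take $r=e^{(e-2)\alpha}$ and let $\alpha\to\infty$. We have $\log\Gamma(\alpha/r)\sim(e-2)\alpha$ and $\alpha\psi(\alpha)-\log\Gamma(\alpha)\sim\alpha$, so $g_\alpha(r)\sim(e-1)\alpha r$. Now fix $x\in(1,e)$ and put $\lambda=x\alpha$. Then
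\[
\phi_\alpha(\lambda)\le\lambda\phi_\alpha'(\lambda)\le\lambda\,\Gamma(\alpha+1)e^\lambda\lambda^{-\alpha}=e^{(x-1-\log x)\alpha+o(\alpha)}=o(r),
\]
because $x-1-\log x<e-2$. So $h_\alpha(r)\ge\lambda r-\phi_\alpha(\lambda)\sim x\alpha r$. The constant is thus at least $x/(e-1)$, and we let $x$ increase to $e$.

(iii) For small $\eps>0$, we have $I_{a,b}(1-\eps)=\sup_{t\ge0}(-t\eps-L(t))$, where $L(t)\triangleq\log\E[e^{-t(1-Y)}]$. The behavior of the Beta density near $1$ gives
\[
L(t)=-b\log t+\log\frac{\Gamma(\alpha)}{\Gamma(a)}+o(1)\qquad(t\to\infty).
\]
On an interval $[0,t_0]$ the objective is at most $t_0$, while its value at $t=b/\eps$ tends to infinity as $\eps\to0$. So the expansion may be used inside the supremum, and
\[
I_{a,b}(1-\eps)=b\log\frac b\eps-b-\log\frac{\Gamma(\alpha)}{\Gamma(a)}+o(1).
\]
Since $\alpha\,\kl(p,1-\eps)=a\log a+b\log(b/\eps)-\alpha\log\alpha+o(1)$, we get
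\begin{equation}\label{eq:edge}
\lim_{u\to1}\big(I_{a,b}(u)-\alpha\,\kl(p,u)\big)=S(\alpha p)-S(\alpha).
\end{equation}
On the other hand, \eqref{eq:split} gives
\[
\gamma_{a,b}(u)-\alpha\,\kl(p,u)=uS\Big(\frac au\Big)+(1-u)S\Big(\frac b{1-u}\Big)-S(\alpha).
\]
This has the same limit, since $S(t)=O(\log t)$ at infinity. The first claim follows.

If the CGF is bounded above by the conjugate of a penalty that is finite and convex in $u\in(0,1)$, then that penalty is at most $I_{a,b}$. Both $\gamma_{a,b}(u)$ and $\kl(p,u)$ tend to infinity as $u\to1$. So neither the factor of $G_\alpha$ nor the coefficient $\alpha$ can be increased. Finally, if \eqref{eq:twoKL} holds with $\tilde c$ in place of $c(\alpha)$, then \eqref{eq:edge} gives $\tilde c\log(1/p)\le S(\alpha p)-S(\alpha)$. Letting $p\to1$, we obtain $\tilde c\le-\alpha S'(\alpha)=c(\alpha)$.
\end{proof}

\section{Application to Combinatorial Thompson Sampling}\label{sec:cts}

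In a semi-bandit problem with Bernoulli arms, Combinatorial Thompson Sampling \cite{wang} draws an independent sample from the Beta posterior of each arm and plays the action whose samples have the largest sum. In the instance studied in \cite[Section~5]{source}, the actions are disjoint blocks of $m$ arms. After $N$ plays of a block, and starting from uniform priors, its samples are independent variables $\theta_k\sim\Bet(a_k,b_k)$ with $a_k+b_k=N+2$, conditionally on the past. The role of \eqref{eq:old} there is to bound the probability that such a block looks too good. Corollary~\ref{cor:sum} gives a closed-form bound on this probability.

\begin{proposition}\label{prop:cts}
Let $\theta_k\sim\Bet(a_k,b_k)$, $k=1,\dots,m$, be independent, with $a_k+b_k=\alpha$. Let $a$ and $b$ be the averages of the $a_k$ and of the $b_k$, and let $p=a/\alpha$. Then, for $u\in[p,1)$,
\[
\P\Big(\sum_{k=1}^m\theta_k\ge mu\Big)\le\left(\frac{\Gamma(a+b)}{\Gamma(\frac au)^u\,\Gamma(\frac b{1-u})^{1-u}}\right)^{m}\le e^{-m\alpha\,\kl(p,u)}\,e^{-m\,c(\alpha)\,\kl(u,p)}.
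\]
\end{proposition}
\begin{proof}
In Corollary~\ref{cor:sum}, $J(mu)$ is the infimum of $\sum_k\gamma_{a_k,b_k}(u_k)$ over all $(u_k)\in(0,1)^m$ whose average $\bar u$ is at least $u$. The map $(a,u)\mapsto u\log\Gamma(a/u)$ is the perspective of a convex function, so it is jointly convex. Hence $\sum_k\gamma_{a_k,b_k}(u_k)\ge m\gamma_{a,b}(\bar u)$. The function $\gamma_{a,b}$ is convex with minimum at $p$, so $\gamma_{a,b}(\bar u)\ge\gamma_{a,b}(u)$. This proves the first inequality, and the second is \eqref{eq:beta}.
\end{proof}

When the $m$ posteriors coincide, \cite[Corollary~3.7]{source} gives the bound $e^{-m\alpha\,\kl(p,u)}$. Proposition~\ref{prop:cts} divides it by at least $e^{m\,\kl(u,p)/2}$, a gain that is exponential in the size of the action for every $N$. By Cram\'er's theorem, the true exponent per arm as $m\to\infty$ is $I_{a,b}(u)$, so \eqref{eq:beta} shows that no bound can improve ours by more than the factor $\frac e{e-1}$ in the exponent. For a block that has not been played yet ($a=b=1$) and $u=0.9$, the earlier exponent is about $1.02$, ours is about $1.23$, and the true one is about $1.30$.

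\section{Conclusion}

The divergence $G_\alpha$ describes the CGF of a Dirichlet process up to the optimal universal factor $\frac e{e-1}$ in the penalty. It contains both directions of the KL divergence: the reversed one dominates as $\alpha\to\infty$ and the forward one as $\alpha\to0$. For lower bounds on the CGF, $h_\alpha$ is the best generator for every $\alpha$. For upper bounds, we have shown that no larger multiple of $g_\alpha$ is admissible, and we leave open whether some generator of a different shape dominates it.

\end{document}
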